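# Finite termination and iteration complexity of a parametric approach to multiobjective linear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valipour, Yaghoobi and Mashinchi proposed a Dinkelbach-type algorithm for multiobjective linear fractional programming and proved that it converges to an efficient solution. This paper shows that, on a polytope with positive denominators and with exactly solved subproblems, the algorithm terminates. It solves at most as many linear programs as the polytope has faces. For $p$ objectives and integer data of binary length $L$, it solves $O(p^4 4^pL)$ linear programs from any starting point. The count is therefore linear in $L$ for each fixed $p$. Exponential dependence on $p$ is unavoidable: there are problems and starting points of length polynomial in $p$ that require $2^{\Omega(p)}$ iterations.

*Keywords:* Multiple objective programming; Fractional programming; Dinkelbach's method; Finite termination; Iteration complexity.

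## 1. Introduction

In a multiobjective linear fractional programming (MOLFP) problem, $p$ ratios of affine functions are maximized over a polyhedron. Given a feasible decision, one often wants an efficient decision that is at least as good in every ratio.

Kornbluth and Steuer [1] treated MOLFP problems by a simplex-type method. Lotfi et al. [2] tested efficiency by linear programming. Stanojević and Stanojević [3] used that test to derive efficient solutions from arbitrary feasible points, and in [4] they approximated the Pareto front by running such procedures from many starting points. An efficient solution can also be found by maximizing the ratios in a fixed order of priority, which takes $p$ linear programs by the transformation of Charnes and Cooper [5].

The parametric approach goes back to Dinkelbach [6]. For one ratio, Schaible [7] proved superlinear convergence, and Radzik [8] and Dadush et al. [9] bounded the number of iterations on combinatorial problems. Flachs [10] obtained second order convergence of a Dinkelbach-type method for a Pareto problem. Valipour et al. [11] extended the approach to MOLFP problems by adding constraints that keep every ratio from decreasing. Their main theorem is that the resulting algorithm converges to an efficient solution.

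For one linear ratio, termination is immediate, because the subproblems are solved at vertices of a fixed polytope. For several ratios, the feasible set of the subproblem changes at each iteration, and the iterates need not be vertices of the original polytope. We know of no earlier bound on the number of iterations after which the algorithm of [11] reaches an exactly efficient solution.

This paper proves three results on that algorithm. All assume a bounded feasible region, positive denominators and exact solution of the subproblems.

1. The algorithm terminates, and the relative interior of each face contains at most one iterate (Theorem 4.1).
2. For integer data of length $L$, it performs $O(p^44^pL)$ iterations. The bound is uniform over starting points, fixed positive weights and choices among optimal solutions (Theorem 4.2).
3. On a family of problems of length polynomial in $p$, it performs $2^{\Omega(p)}$ iterations with unit weights (Theorem 5.1).

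Section 2 contains notation and a counting lemma, and Section 3 recalls the algorithm. The upper bounds are proved in Section 4. Section 5 gives the examples that establish the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Consider the problem

$$
\begin{array}{ll}
\max & Z(x)=(z_1(x),\ldots,z_p(x)),\qquad z_i(x)=N_i(x)/D_i(x),\\
\text{s.t.} & x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\},
\end{array}\tag{1}
$$

where $A\in\mathbb R^{m\times n}$, the set $X$ is nonempty and compact, $N_i$ and $D_i$ are affine, and $D_i>0$ on $X$. Vector inequalities are componentwise, and $\log$ denotes the logarithm to base 2. Put

$$
\kappa=\max_i\ \max_{x,y\in X} D_i(x)/D_i(y).
$$

**Definition 2.1.** A point $\bar x\in X$ is *efficient* if $x\in X$ and $Z(x)\ge Z(\bar x)$ imply $Z(x)=Z(\bar x)$.

**Definition 2.2.** For $x\in X$, let $F(x)$ be the face of $X$ whose relative interior contains $x$. Let $f_j(X)$ be the number of $j$-dimensional faces, and let $f(X)$ be the number of nonempty faces, including $X$.

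**Definition 2.3.** Suppose that the data of Problem (1) are rational. Its *height* is the least integer $H\ge2$ with the following property. For each vertex $v$ of $X$ there is an integer $q_v\in[1,H]$ such that all $q_vN_i(v)$ and $q_vD_i(v)$ are integers of absolute value at most $H$.

Clearly $1/H\le D_i\le H$ on $X$, so $\kappa\le H^2$. For integer data, let $L$ be the sum of $1+\lceil\log(1+|a|)\rceil$ over all coefficients $a$ of the problem. Every subdeterminant of $(A\ b)$ is at most $2^L$ in absolute value, so Cramer's rule gives $H\le4^L$.

The next lemma is a variant of a lemma of Goemans, published in [8] (see also [9, Lemma 3.5]).

**Lemma 2.1.** *Let $u\in\mathbb R^d$, let $B$ be a positive integer, and put $R=5dB$. The positive numbers of the form $a\cdot u$, with $a\in\mathbb Z^d$ and $\|a\|_\infty\le B$, are covered by at most $2d-1$ intervals $[t/R,t]$ with $t>0$.*

**Proof.** Let $t_1$ be the largest of these numbers, and let $t_{j+1}$ be the largest one below $t_j/R$, as long as one exists. The intervals $[t_j/R,t_j]$ form a cover.

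Suppose that $t_1,\ldots,t_{2d}$ exist, with $t_j=a_j\cdot u$. Consider the $R^{2d}$ vectors $\sum_{j=1}^{2d} n_ja_j$ with $n_j\in\{0,\ldots,R-1\}$. Their inner products with $u$ are distinct, because $(R-1)\sum_{l>j}t_l<t_j$. Their entries are integers of absolute value at most $2d(R-1)B$. There are at most $(4dRB)^d<R^{2d}$ such vectors, a contradiction. □

## 3. The technique of Valipour et al.

We state the iteration of [11] with arbitrary fixed weights $w_1,\ldots,w_p>0$ and with an exact stopping test.

**Algorithm 3.1.**

*Step 0.* Choose $x^0\in X$ and set $k=0$.

*Step 1.* Put $\lambda^k=Z(x^k)$ and $g_i^k=N_i-\lambda_i^kD_i$. Solve the linear program

$$
G_k=\max\Big\{\sum_{i=1}^p w_ig_i^k(x):\ x\in X,\ \ g_i^k(x)\ge0,\ i=1,\ldots,p\Big\}.\tag{$P_k$}
$$

*Step 2.* If $G_k=0$, stop and return $x^k$. Otherwise let $x^{k+1}$ be any optimal solution of $(P_k)$, increase $k$ by one, and go to Step 1.

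Let $K$ be the index at which the algorithm stops, with $K=\infty$ if it never does. We call $K$ the number of iterations. The algorithm solves $K+1$ linear programs.

**Lemma 3.1.** *A point $x\in X$ is feasible for $(P_k)$ if and only if $Z(x)\ge\lambda^k$. Hence $\lambda^0\le\lambda^1\le\cdots$. Moreover $G_k\ge0$, with equality if and only if $x^k$ is efficient. For $k<K$,*

$$
G_k=\sum_i w_iD_i(x^{k+1})(\lambda_i^{k+1}-\lambda_i^k).\tag{2}
$$

**Proof.** All statements follow from $g_i^k(x)=D_i(x)(z_i(x)-\lambda_i^k)$ and the positivity of $D_i$ and $w_i$. □

A convergence theorem leaves open the possibility that $K=\infty$, in which case no iterate is efficient. The next section excludes it.

## 4. Main results

### 4.1. Finite termination

**Theorem 4.1.** *In every run of Algorithm 3.1 on Problem (1), the iterates satisfy*

$$
x^j\notin F(x^k)\qquad\text{whenever } j<k.
$$

*Consequently $K\le f(X)-1$, and $x^K$ is an efficient solution with $Z(x^K)\ge Z(x^0)$.*

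**Proof.** Suppose that $j<k$ and $x^j\in F(x^k)$. Since $x^k$ lies in the relative interior of this face, the point $y=x^k+t(x^k-x^j)$ belongs to $X$ for some $t>0$. Since $\lambda^j\le\lambda^{k-1}$, we have $g_i^{k-1}(x^j)\le0$ for all $i$. Therefore

$$
g_i^{k-1}(y)=(1+t)g_i^{k-1}(x^k)-t\,g_i^{k-1}(x^j)\ge(1+t)g_i^{k-1}(x^k)\ge0 .
$$

Thus $y$ is feasible for $(P_{k-1})$ and has value at least $(1+t)G_{k-1}>G_{k-1}$, a contradiction.

The faces $F(x^0),F(x^1),\ldots$ are therefore distinct. The remaining statements follow from Lemma 3.1. □

**Corollary 4.1.** *If every $x^{k+1}$ is a vertex of the feasible set of $(P_k)$, then*

$$
K\le\sum_{j=0}^{p-1}f_j(X)\le\sum_{j=0}^{m+p-1}\binom{m+n}{j}.
$$

**Proof.** Since $G_k>0$, at most $p-1$ of the functions $g_i^k$ vanish at $x^{k+1}$. If $\dim F(x^{k+1})\ge p$, these functions all vanish on a segment of that face centred at $x^{k+1}$. Then $x^{k+1}$ is not a vertex of the feasible set. So $F(x^1),\ldots,F(x^K)$ are distinct faces of dimension at most $p-1$.

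A face is determined by the set of defining inequalities of $X$ that are strict on its relative interior. For a face of dimension $j$, at most $m+j$ of the $m+n$ inequalities are strict. □

The argument also applies beyond Problem (1).

**Corollary 4.2.** *Replace $X$ by a union of $s$ relatively open convex sets, on each of which all $N_i$ and $D_i$ are affine and $D_i>0$. If every subproblem has an optimal solution, then Algorithm 3.1 stops at an efficient solution with $K\le s-1$.*

**Proof.** Lemma 3.1 remains valid. The proof of Theorem 4.1 shows that none of the $s$ sets contains two iterates. □

This covers bounded mixed-integer MOLFP problems, as well as continuous piecewise affine numerators and positive denominators on a polytope. In these cases the subproblems need not be linear programs.

### 4.2. A bound that is linear in the input length

The number of faces can be exponential in $L$, even for fixed $p$. For one ratio, a standard way to do better is to combine geometric decrease with a bound on the number of orders of magnitude that the vertices can produce [8,9]. We follow this plan. Lemma 4.1 adapts Radzik's product argument to several ratios. Lemma 4.2 deals with the new difficulty that the iterates are not vertices.

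**Lemma 4.1.** *The sequence $G_k$ is nonincreasing. For $a>0$ and $\Lambda\ge1$, at most $p(1+\ln\kappa+p\ln\Lambda)$ indices $k$ satisfy $G_k\in[a,\Lambda a]$.*

**Proof.** Let $j<k<K$. The point $x^{k+1}$ is feasible for $(P_j)$, and

$$
\lambda^{k+1}-\lambda^j\ge(\lambda^{k+1}-\lambda^k)+(\lambda^{j+1}-\lambda^j).
$$

Hence, for every $i$,

$$
G_j\ge G_k+w_iD_i(x^{k+1})(\lambda_i^{j+1}-\lambda_i^j).\tag{3}
$$

This proves monotonicity.

Assign to each $k<K$ an index $i$ whose term in (2) is at least $G_k/p$. Suppose that $j<k$ are assigned the same index $i$, and put $\rho=D_i(x^{k+1})/D_i(x^{j+1})$. Then (3) gives $0<G_k/G_j\le1-\rho/p$. Therefore

$$
\frac{D_i(x^{k+1})\,G_k^p}{D_i(x^{j+1})\,G_j^p}\le\rho\,e^{-\rho}\le e^{-1}.
$$

Over the indices with $G_k\in[a,\Lambda a]$, the quantity $D_i(x^{k+1})G_k^p$ varies by a factor of at most $\kappa\Lambda^p$. So at most $1+\ln(\kappa\Lambda^p)$ of them are assigned the index $i$. Summing over $i$ completes the proof. □

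Fix a run. By Theorem 4.1 it has a last point $x^*=x^K$. Put $\lambda^*=Z(x^*)$ and $\ell_i=\lambda_i^*D_i-N_i$. Then $\ell(x^*)=0$, every iterate satisfies $\ell(x^k)\ge0$, and

$$
g_i^k=(\lambda_i^*-\lambda_i^k)D_i-\ell_i.\tag{4}
$$

Assume that the data are rational, and let $V$ be the vertex set of $X$. With $q_v$ as in Definition 2.3, define the polytope

$$
\Pi=\Big\{(\alpha,s)\in\mathbb R_+^V\times\mathbb R_+^p:\ \sum_{v}q_v\alpha_v=1,\quad \sum_v q_v\ell_i(v)\alpha_v-s_i=0,\ i=1,\ldots,p\Big\}.
$$

Each $(\alpha,s)\in\Pi$ represents the point $y=\sum_vq_v\alpha_vv\in X$, and $s=\ell(y)$. Conversely, every $y\in X$ with $\ell(y)\ge0$ is represented. The polytope $\Pi$ depends on the run but not on $k$.

**Lemma 4.2.** *For each $k$ with $0\le k\le K-2$, there is a vertex $(\alpha,s)$ of $\Pi$ such that*

$$
G_{k+1}/\kappa\le w\cdot s\le(\kappa-1)G_k .
$$

**Proof.** Write $x^{k+1}$ as a convex combination, with positive coefficients, of points represented by vertices of $\Pi$. Among these points choose $y$ with the largest value of $w\cdot\ell(y)$, and let $\mu>0$ be its coefficient. By (2),

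$$
G_{k+1}\le\kappa\sum_iw_iD_i(x^{k+1})(\lambda_i^*-\lambda_i^{k+1})=\kappa\,w\cdot\ell(x^{k+1})\le\kappa\,w\cdot\ell(y).
$$

For the other inequality, replace $y$ in the combination by $x^*$, with $\kappa$ times the coefficient. This gives the point

$$
x'=\frac{x^{k+1}-\mu y+\kappa\mu x^*}{1+(\kappa-1)\mu}\in X .
$$

By (4),

$$
\begin{aligned}
(1+(\kappa-1)\mu)\,g_i^k(x')&=g_i^k(x^{k+1})+\mu\ell_i(y)+\mu(\lambda_i^*-\lambda_i^k)\big(\kappa D_i(x^*)-D_i(y)\big)\\
&\ge g_i^k(x^{k+1})+\mu\ell_i(y)\ \ge\ 0 .
\end{aligned}
$$

Thus $x'$ is feasible for $(P_k)$, and its value is at most $G_k$. Multiplying by $w_i$ and summing gives

$$
(1+(\kappa-1)\mu)G_k\ge G_k+\mu\,w\cdot\ell(y).
$$

Hence $w\cdot\ell(y)\le(\kappa-1)G_k$. □

**Theorem 4.2.** *Let Problem (1) have rational data and height $H$. For every starting point $x^0\in X$, all fixed positive weights and every choice of optimal solutions, Algorithm 3.1 stops at an efficient solution with*

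$$
K\le64\,p^4\,4^p\ln\big((p+1)H\big).
$$

*In particular, $K=O(p^44^pL)$ for integer data of length $L$.*

**Proof.** Put $d=2^p$, $B=(p+1)!\,H^{p+1}$ and $R=5dB$. Let $u\in\mathbb R^d$ be the vector of the monomials $\prod_{i\in I}\lambda_i^*$, where $I\subseteq\{1,\ldots,p\}$.

The $p+1$ equations defining $\Pi$ are linearly independent. By Cramer's rule, a positive coordinate $s_i$ of a vertex is a quotient of two minors of order $p+1$ of their augmented matrix. The first row of this matrix is integral, with entries bounded by $H$. The row belonging to objective $i$ has the form $\lambda_i^*a'+a''$, where $a'$ and $a''$ are integral with entries bounded by $H$. By multilinearity in the rows, each minor equals $a\cdot u$ for some $a\in\mathbb Z^d$ with $\|a\|_\infty\le B$.

Apply Lemma 2.1 to the absolute values of the numerator and the denominator. It follows that the positive numbers $w_is_i$, over all $i$ and all vertices of $\Pi$, are covered by at most $p(2d-1)^2$ intervals $[t,R^2t]$.

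Let $0\le k\le K-2$. By Lemma 4.2, one of the numbers $w_is_i$ lies between $G_{k+1}/(p\kappa)>0$ and $\kappa G_k$. If it belongs to $[t,R^2t]$, then

$$
G_k\ge t/\kappa\qquad\text{and}\qquad G_{k+1}\le p\kappa R^2t .\tag{5}
$$

Fix $t$. By monotonicity, at most one index satisfying (5) has $G_k>p\kappa R^2t$. All the others are counted by Lemma 4.1 with $\Lambda=p\kappa^2R^2$. Hence

$$
K-1\le p(2d-1)^2\,\big[1+p(1+\ln\kappa+p\ln\Lambda)\big].
$$

Put $h=\ln((p+1)H)\ge\ln4$. Then $\ln\kappa\le2h$, $\ln R\le4ph$ and $\ln\Lambda\le12ph$, so the bracket is at most $16p^3h$. Since $p(2d-1)^2\le4p\,4^p-1$, the bound follows. The last statement follows from $H\le4^L$ and $p\le L$. □

The starting point, the weights and $\lambda^*$ may be irrational, since Lemma 2.1 holds for every real $u$. The bound also depends on the constraints only through $H$. For example, suppose that $X$ is a 0–1 polytope and that the objectives have integer coefficients bounded by $U$. Then $H\le(n+1)U$, so $K=O(\log((n+1)U))$ for fixed $p$.

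## 5. Examples and lower bounds

### 5.1. Dependence on the height

**Example 5.1.** Let $X$ be the convex hull of the points $v_j=(2^{-j},4^{-j})$, $j=0,\ldots,r$, where $r\ge1$. Take $z_1(x)=-x_2/x_1$ and $x^0=v_0$.

At the iterate $v_j$, the function $g_1^j$ takes the value $t(2^{-j}-t)$ at a vertex $(t,t^2)$. For $j<r$ its unique maximizer is $v_{j+1}$. So every vertex is visited. Here $H=4^r$ and $K=r=\frac12\log H$.

Adding objectives with $N_i=0$ and $D_i=1$ does not change the run. Thus the order $\log H$ in Theorem 4.2 is best possible for each fixed $p$.

### 5.2. Dependence on the number of objectives

The second construction has two parts. The first is a small linear system that approximates the logarithm on a very long range, using very small coefficients. The second makes the algorithm compute those coefficients as objective values, so that they do not appear in the input. The first part uses the folding idea of Ben-Tal and Nemirovski [12]; see also Kaibel and Pashkovich [13].

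Fix $r\ge2$ and put

$$
M=2^{r+1},\qquad \theta_j=2^{-2^j},\qquad C_j=2+j(r+2)\qquad(0\le j\le r).
$$

Then $\theta_{j+1}=\theta_j^2$, and $C_j\le r^2+r\le M$ for $j<r$.

Consider variables $\alpha_j,\beta_j\ge0$ and $\varphi_j,\psi_j$ for $0\le j\le r$, and variables $\bar\alpha_j,\bar\varphi_j$ for $0\le j<r$. All are restricted to $[-2^r,2^r]$. For $0\le j<r$, impose

$$
\alpha_r=1,\qquad \beta_r\le1,\qquad \varphi_0\le\alpha_0,\qquad\psi_0\le\beta_0,\tag{6}
$$

$$
\bar\alpha_j+\beta_j=\alpha_{j+1}+\beta_{j+1},\qquad\beta_j\le\alpha_{j+1},\qquad\beta_j\le\beta_{j+1},\tag{7}
$$

$$
\varphi_{j+1}\le\psi_j+2^j\beta_j,\qquad\psi_{j+1}\le\psi_j+2^j\beta_j,\tag{8}
$$

$$
\varphi_{j+1}\le\bar\varphi_j-2^j\bar\alpha_j+M\beta_{j+1},\qquad\psi_{j+1}\le\bar\varphi_j-2^j\bar\alpha_j+M\alpha_{j+1},\tag{9}
$$

$$
\alpha_j=\theta_j\bar\alpha_j,\qquad\varphi_j=\theta_j\bar\varphi_j.\tag{10}
$$

**Lemma 5.1.**

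*(i) For every $t\in[\theta_r,1]$, system (6)–(10) has a solution with $\beta_r=t$ and $\varphi_r=\log t$.*

*(ii) Every solution satisfies $\varphi_r\le\log(\beta_r+\theta_r)+C_r$.*

**Proof.** (i) Start from $(\alpha_r,\beta_r)=(1,t)$. For $j=r-1,\ldots,0$, set

$$
\bar\alpha_j=\max\{\alpha_{j+1},\beta_{j+1}\},\qquad\beta_j=\min\{\alpha_{j+1},\beta_{j+1}\},\qquad\alpha_j=\theta_j\bar\alpha_j .
$$

These numbers lie in $(0,1]$. Put $\tau_j=\log(\bar\alpha_j/\beta_j)=|\log(\beta_{j+1}/\alpha_{j+1})|$. Since $\log(\beta_j/\alpha_j)=2^j-\tau_j$, downward induction gives $|\log(\beta_j/\alpha_j)|\le2^j$ for all $j$. Now set

$$
\varphi_j=\alpha_j\log(\beta_j/\alpha_j),\qquad\psi_j=\beta_j\log(\alpha_j/\beta_j),\qquad\bar\varphi_j=\varphi_j/\theta_j .
$$

The bounds on the variables, (6), (7) and (10) hold. Moreover,

$$
\psi_j+2^j\beta_j=\beta_j\tau_j,\qquad\bar\varphi_j-2^j\bar\alpha_j=-\bar\alpha_j\tau_j .
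$$

If $\alpha_{j+1}\ge\beta_{j+1}$, then $\varphi_{j+1}=-\bar\alpha_j\tau_j$ and $\psi_{j+1}=\beta_j\tau_j$. So (8) holds, and (9) holds because $2\tau_j\le M$. The other case is symmetric.

(ii) For $\alpha>0$ and $\beta\ge0$ put

$$
E_j(\alpha,\beta)=\alpha\big(\max\{\log(\beta/\alpha),-2^j\}+C_j\big),
$$

and put $E_j(0,\beta)=0$. We prove by induction that $\varphi_j\le E_j(\alpha_j,\beta_j)$ and $\psi_j\le E_j(\beta_j,\alpha_j)$. The case $j=r$ implies (ii).

For $j=0$ the claim follows from (6) and $C_0=2$. In the induction step it suffices, by symmetry, to treat $\varphi_{j+1}$. Write $\alpha=\alpha_{j+1}$ and $\beta=\beta_{j+1}$. By (7),

$$
\beta_j\le\min\{\alpha,\beta\},\qquad\max\{\alpha,\beta\}\le\bar\alpha_j\le\alpha+\beta .
$$

If $\alpha=0$, then $\beta_j=0$, and (8) gives $\varphi_{j+1}\le\psi_j\le0$. So let $\alpha>0$.

Suppose first that $\beta\ge\alpha/M$. The function $y\mapsto y(\log(\bar\alpha_j/y)+C_j)$, with value $0$ at $y=0$, is increasing on $[0,\bar\alpha_j]$ because $C_j\ge2$. By (8), (10) and the induction hypothesis,

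$$
\varphi_{j+1}\le\beta_j\big(\log(\bar\alpha_j/\beta_j)+C_j\big)\le\alpha\big(\log(\bar\alpha_j/\alpha)+C_j\big).
$$

Since $\bar\alpha_j\le(M+1)\beta\le2^{r+2}\beta$, the right side is at most $E_{j+1}(\alpha,\beta)$.

Suppose next that $\beta<\alpha/M$, and put $\sigma=\max\{\log(\beta/\alpha),-2^{j+1}\}<0$. We have $\beta_j/\bar\alpha_j\le\beta/\alpha$. So (9), (10) and the induction hypothesis give

$$
\varphi_{j+1}\le\bar\alpha_j(\sigma+C_j)+M\beta\le\alpha\sigma+(\alpha+\beta)C_j+M\beta\le\alpha(\sigma+C_j+2).
$$

The last step uses $C_j\le M$. The right side is again at most $E_{j+1}(\alpha,\beta)$. □

**Theorem 5.1.** *For every $r\ge2$ there is a problem of the form (1) with $p=8r+1$ objectives and integer data of length polynomial in $r$, together with a 0–1 starting point, such that every run of Algorithm 3.1 with unit weights satisfies*

$$
K\ge\frac{2^r}{r^2+3r+6}.
$$

**Proof.** *The feasible region.* Let $Q_{-1}$ be a single point. For $0\le l<r$, let

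$$
Q_l=\{(\eta_0,\ldots,\eta_l)\in[0,1]^{l+1}:\ 2\eta_0=1\}.
$$

Let $Q_r$ be the product of the same set for $l=r$ with the polytope defined by (6)–(9) and the bounds on the variables. Equations (10) are not imposed.

Write $Q_l=\{\xi:A_l\xi\le b_l\}$ and define

$$
X=\Big\{(c_l,\xi^l)_{l=-1}^{r}:\ c\ge0,\ \sum_lc_l=1,\ A_l\xi^l\le c_lb_l\text{ for all }l\Big\}.
$$

We identify $Q_l$ with the face $c_l=1$. Every point of $X$ is a convex combination, with coefficients $c_l$, of points of these faces. Affine functions prescribed separately on the $Q_l$ extend to an affine function on $X$: multiply each constant term by $c_l$ and add. After an integer translation of $Q_r$ into the nonnegative orthant, $X$ has the form required in (1). The starting point is $Q_{-1}$.

*The objectives.* The first objective is

$$
z_1=\frac{-\beta_r}{M+\varphi_r},
$$

where $(\beta_r,\varphi_r)$ is defined to be $(1,0)$ on $Q_l$ for $l<r$.

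The other $8r$ objectives form $4r$ pairs, called *registers*. Each level $j=0,\ldots,r-1$ has four of them: a base register, a squaring register, and one product register for each of the two equations $y'=\theta_jy$ in (10).

On $Q_l$ with $l<j$, both objectives of a register of level $j$ have numerator $-1$ and denominator $1$. On $Q_l$ with $l\ge j$, they have numerators $\nu$ and $-\nu$ and a common denominator $\delta$. With $W_l=2M(r+1)^{r-l}$ for $0\le l\le r$, these are

$$
(\nu,\delta)=\begin{cases}
(W_j\eta_j,\ W_j)&\text{on }Q_j,\\
(M\eta_j+\eta_{j+1},\ M+\eta_j)&\text{on }Q_{j+1},\text{ for the squaring register},\\
(M\eta_j+y',\ M+y)&\text{on }Q_r,\text{ for the product register of }y'=\theta_jy,\\
(M\eta_j,\ M)&\text{in all other cases}.
\end{cases}
$$

All denominators are positive, since $|y|,|\varphi_r|\le M/2$. There are $O(r^2)$ variables and constraints, and all coefficients are integers with $O(r\log r)$ bits.

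Call a register of level $j$ *open* if its current objective values are $(-1,-1)$, and *set* if they are $(\theta_j,-\theta_j)$. The sum of its two functions $g_i^k$ is then as follows.

| State | On $Q_l$ with $l<j$ | On $Q_l$ with $l\ge j$ |
|---|---|---|
| open | $0$ | $2\delta$ |
| set | $-2$ | $0$ |

*The first $r$ iterations.* We claim that at $x^l$, for $0\le l\le r$, the registers of level below $l$ are set, the others are open, and $z_1=-1/M$. This holds for $l=0$. Assume it for some $l<r$.

The function $g_1^l$ is at most $2$ on $Q_r$ and vanishes on the other faces $Q_{l'}$. By the table, the objective of $(P_l)$ is therefore

- at most $0$ on $Q_{l'}$ for $l'<l$;
- equal to $8W_l$ on $Q_l$;
- at most $8rW_{l+1}+2<8W_l$ on $Q_{l'}$ for $l'>l$.

So its maximizers over all of $X$ are exactly the points of $Q_l$.

On $Q_l$, the constraints of a set register of level $j$ say that $\nu=\theta_j\delta$. The base registers force $\eta_j=\theta_j$ for $j<l$. If $l\ge1$, the squaring register of level $l-1$ then forces $\eta_l=\theta_{l-1}^2=\theta_l$. If $l=0$, then $\eta_0=\theta_0$ by definition. The point $(\theta_0,\ldots,\theta_l)\in Q_l$ satisfies all constraints of $(P_l)$, so it is the unique optimal solution. It sets the registers of level $l$ and changes no other objective value. This proves the claim.

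*The later iterations.* Suppose that all registers are set at $x^k$ and that $z_1(x^k)=-\varepsilon$, where $0<\varepsilon\le1/M$. Let $x$ be feasible for $(P_k)$.

Adding the two constraints of a register of level $r-1$ shows that $c_l=0$ for $l<r-1$. By the table, all register constraints then hold with equality at $x$. So the registers stay set, and on its feasible set the objective of $(P_k)$ equals

$$
\varepsilon(M+\varphi_r)-\beta_r .\tag{11}
$$

A product register coincides on $Q_{r-1}$ with the base register of its level. Subtracting their equations gives $c_r(y'-\theta_jy)=0$, where $y$ and $y'$ are coordinates of the component of $x$ in $Q_r$. Hence this component satisfies (10) whenever $c_r>0$. The inequality of Lemma 5.1(ii) defines a convex set that contains $(\beta_r,\varphi_r)=(1,0)$. It therefore holds at $x$.

Conversely, any solution of (6)–(10), together with $\eta_j=\theta_j$ for all $j$, is a point of $Q_r$ that satisfies all register constraints.

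Put $S=C_r+r+4=r^2+3r+6$, and suppose that $\varepsilon\ge2^S\theta_r$. Lemma 5.1(i) with $t=\varepsilon$ gives a point at which (11) equals $\varepsilon(M+\log\varepsilon-1)>0$. This point is feasible, so the algorithm does not stop.

Comparing $x^{k+1}$ with this point and using $\beta_r\ge0$, we find that $\varphi_r\ge\log\varepsilon-1$ at $x^{k+1}$. Lemma 5.1(ii) now gives

$$
\beta_r\ge2^{-C_r-1}\varepsilon-\theta_r\ge2^{-C_r-2}\varepsilon .
$$

Since $M+\varphi_r<2^{r+2}$, we obtain $-z_1(x^{k+1})\ge2^{-S}\varepsilon$.

At $x^r$ we have $\varepsilon=1/M\ge2^{-S}$. By induction on $j\ge0$, as long as $(j+2)S\le2^r$, we have

$$
-z_1(x^{r+j})\ge2^{-(j+1)S}\ge2^S\theta_r,
$$

and the algorithm does not stop at $x^{r+j}$. Hence $K\ge r+\lfloor2^r/S\rfloor-1\ge2^r/S$. □

## 6. Concluding remarks

On every problem of the form (1), the algorithm of [11] reaches an efficient solution after finitely many exactly solved linear programs. For integer data and a fixed number of objectives, their number is $O(L)$. For a growing number of objectives, the factor $2^{O(p)}$ in Theorem 4.2 cannot be replaced by $2^{o(p)}$, even if $L$ is replaced by any fixed power of $L$.

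Two questions remain. The best base of the exponential lies between $2^{1/8}$ and $4$, and we have not determined it. Also, our bounds count linear programs and do not control the binary length of the iterates. Whether the algorithm runs in polynomial time for fixed $p\ge2$ and a rational starting point is not settled here.
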